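\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Disc}{\mathrm{Disc}_n}
\newcommand{\Trunc}{\mathrm{Trunc}_n}

\begin{document}

\title{A Short Proof of the Low-Rank-plus-Sparse Oracle Inequality for
L\'evy-Driven Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

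\begin{abstract}
We give a short, self-contained proof of the oracle inequalities of
\citet{Palaisti2026} for a low-rank-plus-sparse drift estimated from discrete
observations of a L\'evy-driven Ornstein--Uhlenbeck process. Conditioning on
whether an increment is retained turns the truncated data into a regression
with predictable design. One elementary matrix inequality then controls both
the design and the quadratic variation of the score, and one deterministic
estimate covers exact and approximate structure. We also observe that the
non-cancellation assumption of the original statement fails for every nonzero
decomposition. Our proof makes no use of this defect. It works under a weaker
compatibility condition, which we verify under rank--sparsity incoherence.
\end{abstract}

\section{Introduction}

The drift of a $d$-dimensional Ornstein--Uhlenbeck (OU) process has $d^2$
entries, so estimating it from a path of moderate length calls for structure.
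Sparse drifts were treated by \citet{GaiffasMatulewicz2019} and
\citet{Ciolek2020} for Brownian noise, and by \citet{DexheimerStrauch2024} and
\citet{DexheimerJeszka2026} for L\'evy noise. \citet{Marushkevych2026} consider
low-rank drifts under continuous observation. Sums of a low-rank and a sparse
matrix are familiar from matrix decomposition
\citep{Chandrasekaran2011,Hsu2011,Agarwal2012} and from vector autoregression
\citep{Basu2019}.

\citet{Palaisti2026} studies such sums for the stationary solution of
\begin{equation}\label{eq:ou}
dX_t=-A_0X_t\,dt+dZ_t,
\end{equation}
where $Z$ is a L\'evy process and $X$ is sampled with mesh $\Delta_n$ up to time
$T=n\Delta_n$. The estimator $\widehat A$ minimizes a localized and truncated
least-squares criterion with nuclear and $\ell_1$ penalties. If $A_0$ is a
matrix of rank $r$ plus a matrix with $s$ nonzero entries, Theorem~3 of that
paper bounds the error, up to confidence terms, by
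\[
\|\widehat A-A_0\|_F^2\lesssim \Disc+\Trunc+\frac{\gamma}{T}\{rd+s\log d\}.
\]
Here $\Disc$ and $\Trunc$ account for discretization and truncation, and
$\gamma$ is a noise level. Theorem~4 there allows approximate structure. The
proof passes through two deterministic theorems, each with a case distinction
around an error cone. Its probabilistic content is imported from
\citet{DexheimerJeszka2026}: a Gaussian-width bound for the score
(Theorem~4.8), a curvature bound that combines concentration of the localized
covariance with matrix Freedman (Proposition~4.5), and two remainder estimates
(Proposition~4.2 and Lemma~4.6).

We prove both theorems without any of these results. There are three
simplifications. First, we reveal whether an increment is retained before
revealing its value. The retained design becomes predictable, and only one
empirical covariance matrix has to be studied. Second, a Chernoff-type bound
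with delayed conditioning (Lemma~\ref{lem:matrix}) handles mixing and truncation
of that matrix in a single step. The same lemma bounds the quadratic variation
of the score, after which two finite union bounds suffice. No chaining or
coupling is needed. Third, we measure all biases in Frobenius norm. Each term on
the right of the basic inequality then contains the estimation error as a
factor, and dividing by it ends the proof. Beyond the definition of the model,
we quote only its exponential mixing, the Golden--Thompson inequality, and the
size of a net of the sphere.

One hypothesis needs attention. The non-cancellation condition in
\citet[Assumption~2]{Palaisti2026} holds for no nonzero decomposition, so the
original Theorem~3 is vacuous as written. We work under a condition that is
implied by it, and also by the only consequence of it used in the original
proof. Our condition holds with an absolute constant for incoherent
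decompositions.

\section{Model, sampling, and estimator}\label{sec:model}

\subsection{The stationary process}

We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius,
operator and nuclear norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the
entrywise norms, and $\langle M,N\rangle=\tr(M^\top N)$. Vectors carry the
Euclidean norm. Fix a Borel set $B\subset\{x\in\R^d:\|x\|\le b\}$.

\begin{assumption}[Model]\label{ass:model}
All eigenvalues of $A_0$ have positive real part, and $Z$ is a
square-integrable L\'evy martingale. The initial value $X_0$ is independent of
$Z$ and has the invariant law $\pi$. The matrix
$C_\infty(B):=\E[X_0X_0^\top\mathbf 1_B(X_0)]$ has smallest eigenvalue $c_0>0$
and largest eigenvalue $C_0$.
\end{assumption}

Let $p_t$ be the transition kernel, and let $\|\cdot\|_{\mathrm{TV}}$ denote the
supremum over Borel sets. The process is exponentially $\beta$-mixing
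\citep{Masuda2004}: there are $c_1\ge1$ and $c_2>0$ such that
\begin{equation}\label{eq:mixing}
\int\|p_t(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx)\le c_1e^{-c_2t},\qquad t\ge0.
\end{equation}
As in the earlier work, $c_1$ and $c_2$ enter only the required horizon. Put
\[
\sigma^2:=\lambda_{\max}(\E Z_1Z_1^\top),\qquad a:=\Delta_n\|A_0\|_\op,\qquad
\gamma:=\sigma^2(C_0\vee1)e^{a}.
\]
This is the scale $\gamma(\Delta_n)$ of \citet{Palaisti2026}.

From now on $X_k$ denotes the observation at time $k\Delta_n$, and
$\Delta X_k:=X_k-X_{k-1}$. Solving \eqref{eq:ou} gives
\begin{equation}\label{eq:ar}
\Delta X_k=(e^{-\Delta_nA_0}-\Id)X_{k-1}+\xi_k,\qquad
\xi_k:=\int_{(k-1)\Delta_n}^{k\Delta_n}e^{-(k\Delta_n-t)A_0}\,dZ_t.
\end{equation}
The $\xi_k$ are i.i.d.\ and centered, and the It\^o isometry yields
\begin{equation}\label{eq:v}
\E\,\xi_k\xi_k^\top\preceq v\,\Id,\qquad v:=\sigma^2e^{2a}\Delta_n.
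\end{equation}
We extend the stationary Markov chain $(X_k)$ to $k\in\mathbb Z$ and let
$\mathcal F_k$ be generated by $(X_j)_{j\le k}$. Then $\xi_k$ is
$\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.

\subsection{The penalized pseudo-likelihood}

For a truncation level $\eta>0$, define
\[
I_k:=\mathbf 1\{X_{k-1}\in B,\ \|\Delta X_k\|\le\eta\},\qquad
x_k:=I_kX_{k-1},\qquad \widehat C:=\frac1n\sum_{k=1}^nx_kx_k^\top.
\]
The loss of \citet{DexheimerJeszka2026} and the penalty are
\[
\mathcal L(A):=\frac1T\sum_{k=1}^n\langle Ax_k,\Delta X_k\rangle
+\frac12\langle A\widehat C,A\rangle,\qquad
\Phi(L,S):=\lambda_*\|L\|_*+\lambda_1\|S\|_1,
\]
with $\lambda_*,\lambda_1>0$. The estimator is
$\widehat A:=\widehat L+\widehat S$, where $(\widehat L,\widehat S)$ is any
minimizer of $\mathcal L(L+S)+\Phi(L,S)$.

\begin{assumption}[Truncation]\label{ass:trunc}
We have $\eta\ge2b(e^a-1)$ and
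$q:=\Prob\bigl(\|\xi_1\|>\eta-b(e^a-1)\bigr)\le\frac12$.
\end{assumption}

\citet{Palaisti2026} imposes the same bound on $\eta$, together with
$\Prob(\|\xi_1\|\ge\eta/2)\le c_\eta d\Delta_n/T$ and $T\ge2c_\eta d\Delta_n$.
These conditions imply $q\le c_\eta d\Delta_n/T\le\frac12$. Our bias terms are
\begin{equation}\label{eq:bias}
\Disc:=a^2e^{2a}\|A_0\|_F^2,\qquad \Trunc:=\frac{\sigma^2e^{2a}q}{\Delta_n}.
\end{equation}
Up to constant factors, $\Trunc$ is the original truncation term, and the
original discretization term is $f^2(1+fe^f)^2\|A_0\|_F^2$ with
$f=\Delta_n\|A_0\|_F$. The latter is at least $\Disc$, because $a\le f$ and
$e^f\le1+fe^f$.

\section{Low-rank--sparse compatibility}\label{sec:geometry}

A \emph{comparator} is a decomposition $\bar A=\bar L+\bar S$ in which
$\rank\bar L\le r$ and the support $\Omega$ of $\bar S$ has at most $s$
elements. Let the columns of $U$ and $V$ be orthonormal bases of the column and
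row spaces of $\bar L$. Put
\[
P_{\mathcal T}M:=UU^\top M+(\Id-UU^\top)MVV^\top,
\]
and let $P_\Omega$ set the entries outside $\Omega$ to zero. The matrix
$P_{\mathcal T}M$ has rank at most $2r$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Phi(P_{\mathcal T}M,P_\Omega N)\le\Lambda\bigl(\|M\|_F^2+\|N\|_F^2\bigr)^{1/2},
\qquad \Lambda^2:=2r\lambda_*^2+s\lambda_1^2.
\end{equation}
For a pair of matrices $(H_L,H_S)$, write $H:=H_L+H_S$ and
\[
\Phi_\parallel:=\Phi(P_{\mathcal T}H_L,P_\Omega H_S),\qquad
\Phi_\perp:=\Phi(H_L-P_{\mathcal T}H_L,\,H_S-P_\Omega H_S).
\]
Thus $\Phi(H_L,H_S)\le\Phi_\parallel+\Phi_\perp$.

\begin{definition}\label{def:compat}
For $\alpha>0$, a comparator is \emph{$\alpha$-compatible} if all pairs
$(H_L,H_S)$ satisfy
\begin{equation}\label{eq:compat}
\Phi_\parallel-\tfrac13\Phi_\perp\le\alpha^{-1}\Lambda\|H\|_F.
\end{equation}
\end{definition}

This is a two-penalty form of the compatibility condition for the Lasso
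\citep{vandeGeerBuhlmann2009}; see \citet{GuBanerjee2016} for related conditions
on superpositions. The next proposition relates it to other hypotheses and is
not needed for Theorems~\ref{thm:det} and~\ref{thm:main}. The assumption in
\citet{Palaisti2026} is that, for some $\bar\mu\in[0,1)$,
\begin{equation}\label{eq:angle}
|\langle H_L,H_S\rangle|\le\bar\mu\|H_L\|_F\|H_S\|_F
\quad\text{whenever }\Phi_\perp\le4\Phi_\parallel.
\end{equation}
It is used there only through the following consequence, in which
$\alpha^2=1-\bar\mu$:
\begin{equation}\label{eq:cone}
\|H\|_F^2\ge\alpha^2\bigl(\|H_L\|_F^2+\|H_S\|_F^2\bigr)
\quad\text{whenever }\Phi_\perp\le4\Phi_\parallel.
\end{equation}

\begin{proposition}\label{prop:geometry}
\textup{(i)} Condition \eqref{eq:angle} implies \eqref{eq:cone}, and
\eqref{eq:cone} implies $\alpha$-compatibility.

\textup{(ii)} Condition \eqref{eq:angle} fails unless $\bar L=\bar S=0$.

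\textup{(iii)} Let $\omega:=\max_i\|U^\top e_i\|+\max_j\|V^\top e_j\|$, and
suppose that $\Omega$ has at most $g\ge1$ elements in each row and column. If
$4\omega\le\lambda_1/\lambda_*\le1/(4g)$, the comparator is
$\frac12$-compatible.
\end{proposition}

\begin{proof}
(i) For the first claim, expand $\|H\|_F^2$ and use $2xy\le x^2+y^2$. For the
second, the left side of \eqref{eq:compat} is negative if
$\Phi_\perp>4\Phi_\parallel$. Otherwise \eqref{eq:cs} and \eqref{eq:cone} give
$\Phi_\parallel\le\alpha^{-1}\Lambda\|H\|_F$.

(ii) If $\bar L\ne0$, the pair $(\bar L,-t\bar L)$ has
$\Phi_\parallel\ge\lambda_*\|\bar L\|_*$ and
$\Phi_\perp\le t\lambda_1\|\bar L\|_1$. Its components are proportional, so it
violates \eqref{eq:angle} for small $t>0$. If $\bar S\ne0$, use
$(-t\bar S,\bar S)$.

(iii) Since $\|P_{\mathcal T}(e_ie_j^\top)\|_*\le\omega$, we have
$\|P_{\mathcal T}H_S\|_*\le\omega\|H_S\|_1$. A sign matrix supported in $\Omega$
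has absolute row and column sums at most $g$, hence operator norm at most $g$.
By duality, $\|P_\Omega H_L\|_1\le g\|H_L\|_*$. Therefore
\[
\Phi_\parallel\le\Phi(P_{\mathcal T}H,P_\Omega H)
+\Phi(P_{\mathcal T}H_S,P_\Omega H_L)
\le\sqrt2\,\Lambda\|H\|_F+\tfrac14(\Phi_\parallel+\Phi_\perp).
\]
Rearranging gives \eqref{eq:compat} with constant $4\sqrt2/3<2$.
\end{proof}

The quantities $\omega$ and $g$ are incoherence measures of the kind used by
\citet{Chandrasekaran2011} and \citet{Hsu2011}. For fixed confidence, the
penalties in Section~\ref{sec:main} have ratio of order $\sqrt{\log d/d}$. Part
(iii) then applies, for all large $d$, to $\bar S=\Id$ and the matrix $\bar L$
with all entries $1/d$, since here $\omega=2/\sqrt d$ and $g=1$.

\section{A deterministic error bound}\label{sec:det}

The following argument uses decomposability of the penalties in the standard way
\citep{Negahban2012}.

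\begin{theorem}\label{thm:det}
Suppose that $\kappa\,\Id\preceq\widehat C\preceq K\,\Id$ with $\kappa>0$, and
that $\nabla\mathcal L(A_0)=M+R$ with $\|M\|_\op\le\lambda_*/2$ and
$\|M\|_\infty\le\lambda_1/2$. Then every $\alpha$-compatible comparator
satisfies
\[
\|\widehat A-A_0\|_F\le\Bigl(1+\frac{2K}\kappa\Bigr)\|\bar A-A_0\|_F
+\frac2\kappa\|R\|_F+\frac{3\Lambda}{\kappa\alpha}.
\]
\end{theorem}

\begin{proof}
Take $H_L=\widehat L-\bar L$ and $H_S=\widehat S-\bar S$. The matrices $\bar L$
and $H_L-P_{\mathcal T}H_L$ have orthogonal row spaces and orthogonal column
spaces, so their nuclear norms add. The $\ell_1$ norms of $\bar S$ and
$H_S-P_\Omega H_S$ add as well. Minimality and the triangle inequality give
\[
\mathcal L(\widehat A)-\mathcal L(\bar A)
\le\Phi(\bar L,\bar S)-\Phi(\widehat L,\widehat S)\le\Phi_\parallel-\Phi_\perp.
\]
By duality, $|\langle M,H\rangle|\le\frac12(\Phi_\parallel+\Phi_\perp)$. The
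loss is quadratic, with
$\nabla\mathcal L(\bar A)=M+R+(\bar A-A_0)\widehat C$. Hence
\begin{align*}
\frac\kappa2\|H\|_F^2
&\le\mathcal L(\widehat A)-\mathcal L(\bar A)
-\langle\nabla\mathcal L(\bar A),H\rangle\\
&\le\frac32\Bigl(\Phi_\parallel-\frac13\Phi_\perp\Bigr)
+\bigl(\|R\|_F+K\|\bar A-A_0\|_F\bigr)\|H\|_F.
\end{align*}
Insert \eqref{eq:compat}, divide by $\|H\|_F$ if it is nonzero, and use
$\widehat A-A_0=H+(\bar A-A_0)$.
\end{proof}

\section{Probabilistic estimates for the L\'evy--OU loss}\label{sec:prob}

Assumptions~\ref{ass:model} and~\ref{ass:trunc} are in force throughout this
section. Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:Tstar}
\ell:=\log\frac{10d^2}\delta,\qquad
\tau:=\frac1{c_2}\log\frac{50c_1b^2}{c_0\delta},\qquad
T_\star:=\frac{20b^2(\tau+2\Delta_n)\ell}{c_0}\vee\frac{b^2\eta^2\ell}\gamma.
\end{equation}
Note that $b^2\ge\tr C_\infty(B)\ge c_0d$. In particular, $\tau>0$.

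\subsection{Conditioning on the filter}

Let $\mathcal G_{k-1}$ be generated by $\mathcal F_{k-1}$ and $I_k$. This is a
filtration, because
$\mathcal G_{k-1}\subset\mathcal F_k\subset\mathcal G_k$, and $x_k$ is
$\mathcal G_{k-1}$-measurable. Put
\[
\bar\xi_k:=\E[I_k\xi_k\mid\mathcal G_{k-1}],\qquad
\varepsilon_k:=I_k\xi_k-\bar\xi_k.
\]
The $\varepsilon_k$ are martingale differences for $(\mathcal G_k)$. By
\eqref{eq:ar}, $\nabla\mathcal L(A_0)=M_n+R_n$, where
\[
M_n:=\frac1T\sum_{k=1}^n\varepsilon_kx_k^\top,\qquad
R_n:=\frac{e^{-\Delta_nA_0}-\Id+\Delta_nA_0}{\Delta_n}\,\widehat C
+\frac1T\sum_{k=1}^n\bar\xi_kx_k^\top.
\]

\begin{lemma}\label{lem:filter}
Almost surely,
\[
\E[I_k\mid\mathcal F_{k-1}]\ge\tfrac12\mathbf 1_B(X_{k-1}),\qquad
\|\varepsilon_k\|\le2\eta,\qquad
\E[\varepsilon_k\varepsilon_k^\top\mid\mathcal G_{k-1}]\preceq2v\,\Id.
\]
If $\widehat C\preceq K\,\Id$, then
$\|R_n\|_F\le K\sqrt{\Disc}+2\sqrt{K\,\Trunc}$.
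\end{lemma}

\begin{proof}
Condition on $\mathcal F_{k-1}$ and suppose that $X_{k-1}\in B$. By
\eqref{eq:ar}, $I_k=1$ exactly when $\xi_k$ lies in a closed ball $J$ of radius
$\eta$ whose center has norm at most $b(e^a-1)$. Thus
$\Prob(\xi_k\notin J)\le q\le\frac12$, which is the first claim. For a unit
vector $u$, \eqref{eq:v}, $\E\xi_k=0$ and Cauchy--Schwarz give
\[
\E[\langle u,\xi_k\rangle^2\mid\xi_k\in J]\le2v,\qquad
\bigl|\E[\langle u,\xi_k\rangle\mid\xi_k\in J]\bigr|
\le2\bigl|\E[\langle u,\xi_k\rangle\mathbf 1\{\xi_k\notin J\}]\bigr|
\le2\sqrt{vq}.
\]
On $\{I_k=1\}$ this proves the covariance bound and
$\|\bar\xi_k\|\le2\sqrt{vq}$. On that event $\xi_k$ and $\bar\xi_k$ both lie in
$J$, so $\|\varepsilon_k\|\le2\eta$. On $\{I_k=0\}$ we have
$\varepsilon_k=\bar\xi_k=0$.

By the exponential series, the first term of $R_n$ has Frobenius norm at most
$Kae^a\|A_0\|_F$. The second has Frobenius norm at most
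\[
\frac1T\bigl\|[\bar\xi_1\cdots\bar\xi_n]\bigr\|_F\,
\bigl\|[x_1\cdots x_n]\bigr\|_\op
\le\frac{2\sqrt{nvq}\,\sqrt{nK}}T=2\sqrt{K\,\Trunc}.\qedhere
\]
\end{proof}

\subsection{A matrix inequality with delayed conditioning}

The next lemma is proved by the trace method of \citet{AhlswedeWinter2002}. For
$m=1$ it is a version of the matrix Chernoff bound for adapted sequences
\citep{Tropp2011}. Averaging over residue classes goes back to
\citet{Hoeffding1963}, and delayed conditioning is applied to mixing data by
\citet{AgarwalDuchi2013}. We use the Golden--Thompson inequality
$\tr e^{W+D}\le\tr(e^We^D)$ for symmetric $W$ and $D$
\citep[Section~IX.3]{Bhatia1997}.

\begin{lemma}\label{lem:matrix}
Let $Y_1,\dots,Y_n$ be symmetric $N\times N$ matrices adapted to a filtration
$(\mathcal H_k)_{k\in\mathbb Z}$, with $0\preceq Y_k\preceq\rho\,\Id$. Let
$m\ge1$ be an integer and $\bar Y_k:=\E[Y_k\mid\mathcal H_{k-m}]$. For $t>0$,
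with probability at least $1-2Ne^{-t}$,
\[
\frac12\sum_k\bar Y_k-2\rho mt\,\Id\preceq\sum_kY_k
\preceq\frac32\sum_k\bar Y_k+2\rho mt\,\Id.
\]
\end{lemma}

\begin{proof}
Rescale so that $\rho=1$. Fix a sign and put
$D_k:=\pm\frac12(Y_k-\bar Y_k)-\frac14\bar Y_k\preceq\Id$. Since
$e^x\le1+x+x^2$ for $x\le1$ and $Y_k^2\preceq Y_k$,
\[
\E[e^{D_k}\mid\mathcal H_{k-m}]
\preceq\Id-\tfrac14\bar Y_k
+\tfrac14\bigl(\E[Y_k^2\mid\mathcal H_{k-m}]-\bar Y_k^2\bigr)
+\tfrac1{16}\bar Y_k^2\preceq\Id.
\]
By Golden--Thompson, $\E\tr e^{W+D_k}\le\E\tr e^W$ for every symmetric
$\mathcal H_{k-m}$-measurable $W$. Let $W_j$ be the sum of the $D_k$ with
$k\equiv j\pmod m$. Removing its terms from last to first gives
$\E\tr e^{W_j}\le N$. The map $W\mapsto e^{\lambda_{\max}(W)}$ is convex, so
\[
\E\exp\lambda_{\max}\Bigl(\frac1m\sum_kD_k\Bigr)
\le\frac1m\sum_{j=1}^m\E\tr e^{W_j}\le N.
\]
By Markov's inequality, $\sum_kD_k\preceq mt\,\Id$ outside an event of
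probability at most $Ne^{-t}$. The two signs give the two bounds.
\end{proof}

\subsection{Curvature of the retained design}

\begin{lemma}\label{lem:curv}
If $T\ge T_\star$, then with probability at least $1-2\delta/5$,
\begin{equation}\label{eq:curv}
\tfrac18c_0\,\Id\preceq\widehat C\preceq2C_0\,\Id.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_k=x_kx_k^\top$, $m=1+\lceil\tau/\Delta_n\rceil$ and
$\bar Y_k=\E[Y_k\mid\mathcal F_{k-m}]$. Put
\[
F_k:=\E[X_{k-1}X_{k-1}^\top\mathbf 1_B(X_{k-1})\mid\mathcal F_{k-m}].
\]
Lemma~\ref{lem:filter} and the tower property give
$\frac12F_k\preceq\bar Y_k\preceq F_k$. For a unit vector $u$, the function
$\langle u,x\rangle^2\mathbf 1_B(x)$ takes values in $[0,b^2]$. By the Markov
property,
\[
\|F_k-C_\infty(B)\|_\op\le
b^2\|p_{(m-1)\Delta_n}(X_{k-m},\cdot)-\pi\|_{\mathrm{TV}}.
\]
By \eqref{eq:mixing}, the right side has mean at most
$b^2c_1e^{-c_2\tau}=c_0\delta/50$. Markov's inequality shows that
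$\|\frac1n\sum_kF_k-C_\infty(B)\|_\op\le c_0/10$ with probability at least
$1-\delta/5$. The spectrum of $\frac1n\sum_k\bar Y_k$ then lies in
$[\frac9{20}c_0,\frac{11}{10}C_0]$.

Now apply Lemma~\ref{lem:matrix} with $N=d$, $\rho=b^2$ and $t=\ell$. It fails
with probability at most $\delta/5$. After division by $n$, its additive error
is $2b^2m\ell/n\le2b^2(\tau+2\Delta_n)\ell/T\le c_0/10$. Since
$\frac9{40}-\frac1{10}=\frac18$ and $\frac{33}{20}+\frac1{10}<2$, we obtain
\eqref{eq:curv}.
\end{proof}

\subsection{The score in the two dual norms}

Like \citet{DexheimerJeszka2026}, we work on an event that bounds the quadratic
variation. The scalar supermartingale below is that of \citet{BercuTouati2008}.
\citet{Marushkevych2026} also combine self-normalization with a net, in the
continuously observed Brownian model.

\begin{lemma}\label{lem:score}
If $T\ge T_\star$, then with probability at least $1-\delta$ we have
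\eqref{eq:curv} and
\begin{equation}\label{eq:score}
\|M_n\|_\infty\le6\sqrt{\frac{e^a\gamma\,\ell}T},\qquad
\|M_n\|_\op\le12\sqrt{\frac{e^a\gamma\{5d+\log(5/\delta)\}}T}.
\end{equation}
\end{lemma}

\begin{proof}
For $\|H\|_F=1$, put $z_k:=\langle\varepsilon_k,Hx_k\rangle$ and
$w_k:=\E[z_k^2\mid\mathcal G_{k-1}]$. The $z_k$ are martingale differences with
sum $T\langle M_n,H\rangle$. Under \eqref{eq:curv}, Lemma~\ref{lem:filter} gives
\[
\sum_kw_k\le2v\sum_k\|Hx_k\|^2\le4vnC_0\le4e^a\gamma T.
\]
Let $y_k:=\operatorname{vec}(\varepsilon_kx_k^\top)$, so that
$z_k=\langle y_k,\operatorname{vec}H\rangle$ and $\|y_k\|\le2b\eta$. Apply
Lemma~\ref{lem:matrix} to $y_ky_k^\top$ and $(\mathcal G_k)$, with $m=1$,
$N=d^2$, $\rho=4b^2\eta^2$ and $t=\ell$. With probability at least
$1-\delta/5$, it gives $\sum_kz_k^2\le\frac32\sum_kw_k+8b^2\eta^2\ell$ for all
such $H$ at once. Recall that $b^2\eta^2\ell\le\gamma T$. By
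Lemma~\ref{lem:curv}, there is therefore an event $Q$ of probability at least
$1-3\delta/5$ on which \eqref{eq:curv} holds and
\[
\sum_k(z_k^2+w_k)\le w:=18e^a\gamma T\qquad\text{whenever }\|H\|_F=1.
\]

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. This follows from
$x-x^2/2\le\log(1+x)$ if $x\ge0$, and from $e^x\le1+x+x^2/2$ if $x\le0$. Hence
$\E[e^{\theta z_k-\theta^2z_k^2/2}\mid\mathcal G_{k-1}]\le e^{\theta^2w_k/2}$
for $\theta>0$, and successive conditioning yields
\[
\E\exp\Bigl(\theta\sum_kz_k-\frac{\theta^2}2\sum_k(z_k^2+w_k)\Bigr)\le1.
\]
Take $\theta=\sqrt{2t/w}$. For each fixed $H$ and $t>0$, Markov's inequality
gives
\[
\Prob\Bigl(Q\cap\bigl\{\langle M_n,H\rangle>6\sqrt{e^a\gamma t/T}\bigr\}\Bigr)
\le e^{-t}.
\]

A union bound over the $2d^2$ matrices $\pm e_ie_j^\top$, with $t=\ell$, gives
the first part of \eqref{eq:score} at a cost of $\delta/5$. For the second, let
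$\mathcal N$ be a $\frac14$-net of the unit sphere with at most $9^d$ points
\citep[Corollary~4.2.13]{Vershynin2018}. Approximating the leading singular
vectors shows that
$\|M_n\|_\op\le2\max_{u,u'\in\mathcal N}\langle M_n,u'u^\top\rangle$. Since
$81<e^5$, a union bound with $t=5d+\log(5/\delta)$ costs at most another
$\delta/5$.
\end{proof}

\section{The oracle inequalities}\label{sec:main}

Consider penalties satisfying
\begin{equation}\label{eq:penalties}
\begin{aligned}
\lambda_*&\ge46\sqrt{\gamma/T}\,\Bigl(2\sqrt d+\sqrt{\log(12/\delta)}\Bigr),\\
\lambda_1&\ge46\sqrt{\gamma/T}\,
\Bigl(\sqrt{2\log(2d^2)}+\sqrt{\log(12/\delta)}\Bigr).
\end{aligned}
\end{equation}
Equality gives the choice in \citet{Palaisti2026}, with $\delta_S=\delta/3$ and
the value $23$ for the unspecified universal constant $C_S$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:trunc} and \eqref{eq:penalties}
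hold, and let $T\ge T_\star$. With probability at least $1-\delta$,
simultaneously for all $\alpha>0$ and all $\alpha$-compatible comparators,
\begin{equation}\label{eq:main}
\|\widehat A-A_0\|_F^2\le C\Bigl\{\|\bar A-A_0\|_F^2+\Disc+\Trunc
+\frac{2r\lambda_*^2+s\lambda_1^2}{\alpha^2}\Bigr\}.
\end{equation}
The constant $C$ depends only on a lower bound for $c_0$, an upper bound for
$C_0$ and, if $a>1$, an upper bound for the one-step noise variance
$\sigma^2\Delta_n$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:score}, with $\kappa=c_0/8$ and $K=2C_0$.
If $a\le1$, then $6e^{a/2}<10$ and $20\sqrt5<46$, so \eqref{eq:score} gives
$\|M_n\|_\infty\le\lambda_1/2$ and $\|M_n\|_\op\le\lambda_*/2$. Apply
Theorem~\ref{thm:det} with $(M,R)=(M_n,R_n)$, bound $R_n$ by
Lemma~\ref{lem:filter}, and square.

If $a>1$, the discretization term absorbs the whole score. Indeed,
$\eta\ge be^a$ and $b^2\ge c_0d$, so
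$\gamma T\ge b^2\eta^2\ell\ge c_0^2d^2e^{2a}\ell$. Also
$\Disc\ge e^a/\Delta_n^2$. Thus
\[
\|M_n\|_F^2\le d^2\|M_n\|_\infty^2\le\frac{36\gamma^2e^{-a}}{c_0^2}
\le\frac{36(C_0\vee1)^2(\sigma^2\Delta_n)^2}{c_0^2}\,\Disc,
\]
and we apply Theorem~\ref{thm:det} with $(M,R)=(0,M_n+R_n)$.
\end{proof}

\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main}, take equality in \eqref{eq:penalties}. With
probability at least $1-\delta$, every $\alpha$-compatible comparator satisfies
\begin{align*}
\|\widehat A-A_0\|_F^2\le{}&C\bigl\{\|\bar A-A_0\|_F^2+\Disc+\Trunc\bigr\}\\
&+\frac{C\gamma}{\alpha^2T}
\bigl[r\{d+\log(1/\delta)\}+s\{\log(2d^2)+\log(1/\delta)\}\bigr],
\end{align*}
where $C$ has the same dependence as before. In particular, this holds for every
comparator satisfying \eqref{eq:angle} or merely \eqref{eq:cone}.
\end{corollary}

\begin{proof}
Substitute the penalties in \eqref{eq:main} and use
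Proposition~\ref{prop:geometry}(i).
\end{proof}

Taking $\bar A=A_0$ gives Theorem~3 of \citet{Palaisti2026}, and taking the
infimum over comparators gives Theorem~4. If $\sigma$ and $a$ are bounded, the
tail condition of that paper gives $\Trunc=O(d/T)$. If $\|A_0\|_\op$ is bounded
as well, then $\Disc=O(d\Delta_n^2)$, in place of the order $d^2\Delta_n^2$
stated there.

It remains to compare horizons. Take the canonical radius $b\asymp\sqrt d$,
bounded $\Delta_n$, and fixed $c_0$, $c_2$ and $\gamma$. The first term of
$T_\star$ is $O(d\log^2(c_1d/\delta))$, the order of the base threshold
$T_{\star,0}$ of \citet{DexheimerJeszka2026}. Table~\ref{tab:regimes} evaluates
the second term at their truncation levels.

\begin{table}[ht]
\centering
\caption{The second term of $T_\star$, where $\ell=\log(10d^2/\delta)$.}
\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Driving noise & order of $\eta$ & order of $b^2\eta^2\ell/\gamma$\\
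\midrule
continuous & $\sqrt{d\Delta_n\log T}$ & $d^2\Delta_n(\log T)\,\ell$\\
bounded jumps & $\sqrt d\,\log T$ & $d^2(\log T)^2\,\ell$\\
sub-Weibull, index $\vartheta$ & $\sqrt d\,(\log T)^{1+1/\vartheta}$
& $d^2(\log T)^{2+2/\vartheta}\,\ell$\\
$p$th moment & $T^{1/p}d^{1/2-1/p}$ & $d^{2-2/p}T^{2/p}\,\ell$\\
\bottomrule
\end{tabular}
\end{table}

Table~1 of \citet{Palaisti2026} is stated up to lower-order logarithms, and ours
differs from it only in logarithms: $\ell$ replaces $\log(1/\delta)$, and the
bounded-jump row has a second factor $\log T$. The original theorem itself asks
only that $T$ be large enough to ensure certain covariance, score and remainder
events. Any such horizon is covered as well. On those events the hypotheses of
Theorem~\ref{thm:det} hold, and
$|\langle R,H\rangle|\le\frac18\langle H\widehat C,H\rangle+B_n$ for all $H$,
where $B_n$ is the sum of the original bias terms. The choice $H=4R/K$ gives
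$\|R\|_F^2\le KB_n/2$, and Theorem~\ref{thm:det} returns the original bound.

\section{Discussion}

The proof uses little of the L\'evy structure. It needs the recursion
\eqref{eq:ar}, the covariance bound \eqref{eq:v}, and the mixing bound
\eqref{eq:mixing}. The tails of the noise matter only for the choice of a level
$\eta$ that makes $q$ small. Conditioning on the filter costs a factor of two in
the variance, and in return a single matrix $\widehat C$ governs curvature,
score and bias.

Compatibility depends on the ratio of the penalties. With equality in
\eqref{eq:penalties}, fixed confidence and evenly spread singular vectors,
Proposition~\ref{prop:geometry}(iii) covers ranks up to order $\log d$ and row
and column degrees up to order $\sqrt{d/\log d}$. Theorem~\ref{thm:main} allows
either penalty to be raised, so it applies to every decomposition with
$16\omega g\le1$, at the cost of the corresponding increase in $\Lambda$. We do
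not know the weakest condition on a decomposition under which the rate
$(rd+s\log d)/T$ holds for this estimator.

\end{document}
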